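# Sharp uniform convergence bounds for Oja's principal component flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liu proved that the flow of Oja's stochastic gradient ascent (SGA) method converges when the spectrum is simple. Their exponential estimate holds in the basins of the stable equilibria, with a constant that is unbounded over the initial data. We prove estimates that do not depend on the initial datum. Let $d$ be the dimension of the Stiefel manifold and $\delta$ the least spectral gap. On every trajectory, the squared distance to the equilibria is controlled by a sum of $d$ translates of $\operatorname{sech}^2(\delta t)$. Consequently the worst-case time spent at distance more than $\varepsilon$ from the equilibria is $(2d/\delta)(\log(1/\varepsilon)+O(1))$. For every symmetric matrix, with no assumption on gaps, multiplicities or norm, the eigenvector residual exceeds $\varepsilon$ for a total time $O(d/\varepsilon)$, which is optimal. Every trajectory has length $O(d\sqrt{\log\log n})$, while lengths arbitrarily close to $\pi d/2$ occur.

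## 1. Introduction

Online principal component analysis estimates the leading eigenvectors of a covariance matrix $A=\mathbb E[xx^T]\in\mathbb R^{n\times n}$ from samples $x(k)$ that are seen one at a time. The SGA method of Oja and Karhunen [10, 11] stores $p\le n$ orthonormal columns and updates them by

$$W(k)=\mathrm{GS}\big((I+\eta_kx(k)x(k)^T)\,W(k-1)\big).\tag{1.1}$$

Here $\eta_k$ is the learning rate and GS is Gram–Schmidt orthonormalization.

### 1.1. The differential equation of the SGA method

Averaging (1.1) for small learning rates leads to the following system for $Q=[q_1,\dots,q_p]$:

$$\dot q_j=Aq_j-(q_j\cdot Aq_j)q_j-2\sum_{i<j}(q_i\cdot Aq_j)q_i,\qquad Q(0)=Q_0\in \mathrm{St}(n,p).\tag{1.2}$$

The Stiefel manifold $\mathrm{St}(n,p)=\{Q:Q^TQ=I_p\}$ is invariant and has dimension

$$d=np-\tfrac12p(p+1).$$

The vector $\dot q_j$ is the reflection of $Aq_j-(q_j\cdot Aq_j)q_j$ along the span of the earlier columns. In the Frobenius norm, therefore,

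$$\|\dot Q\|^2=\sum_{j\le p}\|Aq_j-(q_j\cdot Aq_j)q_j\|^2 .\tag{1.3}$$

So the speed of the flow is exactly the eigenvector residual.

### 1.2. Previous results and unsolved problems

Liu and Liu [6, Theorems 5.1–5.3] assume simple eigenvalues $\lambda_1>\dots>\lambda_n>0$. They prove that every solution converges, and they determine the stable manifolds. In the basins of the stable equilibria they bound the error of $q_j$ by $C(Q_0)e^{-\nu_jt}$, where $\nu_j$ is the least of the first $j$ gaps.

For $p=n$, the matrix $Q^TAQ$ follows the Toda flow [3, 14], and more is known in that language. The stable manifolds are Bruhat cells, and the connections between equilibria follow the Bruhat order [2, 13]. Martínez Torres and Tomei construct charts that linearize the flow [7], recently for arbitrary spectra [8]. Zhao [17] derives entrywise asymptotics for subspace iteration. Halting times for random data are studied in [4, 12]. For Oja's related subspace flow, see [15, 16].

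These results describe individual trajectories, individual charts or random data. They leave the worst-case transient open. A solution can visit many saddles, and $C(Q_0)$ is unbounded near their stable manifolds. The Lyapunov identity of [6] gives a uniform estimate, but only of order $n^2\|A\|_{\rm op}/\varepsilon^2$ for the time during which the residual exceeds $\varepsilon$. We know of no earlier sharp bound on the total duration of the transients of (1.2), or on their total length.

### 1.3. Main results

Throughout, $C$ denotes an absolute constant.

First, suppose that all gaps are at least $\delta>0$, and let $E$ be the finite set of equilibria. Theorem 4.1 gives, for **every** $Q_0$, times $t_1,\dots,t_d\in[-\infty,\infty]$ such that

$$\operatorname{dist}(Q(t),E)^2\le 4\sum_{r=1}^d\operatorname{sech}^2\big(\delta(t-t_r)\big)\qquad\text{for all }t.$$

The initial datum affects only the positions of the $d$ pulses. This contains the global convergence of [6] and extends the rate $\delta$ for the whole frame to all stable manifolds. Together with Theorem 4.4 it shows that, for $\varepsilon\le\frac12$,

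$$\sup_{A,Q_0}\operatorname{meas}\{t\ge0:\operatorname{dist}(Q(t),E)>\varepsilon\}=\frac{2d}{\delta}\Big(\log\frac1\varepsilon+\vartheta\Big),\qquad|\vartheta|\le2 .$$

Second, allow arbitrary multiplicities, with distinct eigenvalues at least $\delta$ apart. Theorems 4.2 and 4.4 give

$$\frac12\cdot\frac d\delta\log\Big(1+\frac\delta\varepsilon\Big)\le\sup_{A,Q_0}\operatorname{meas}\{t\ge0:\|\dot Q\|>\varepsilon\}\le C\,\frac d\delta\log\Big(1+\frac\delta\varepsilon\Big).$$

In particular, the bound $Cd/\varepsilon$ holds for every symmetric $A$.

Third, Theorems 4.3 and 4.4 give, with the supremum over all symmetric $A$,

$$\frac\pi2\,d\le\sup_{A,Q_0}\int_0^\infty\|\dot Q\|\,dt\le Cd\sqrt{\log\log 3n}.$$

We have not been able to decide whether the last factor can be removed.

Saddles must be counted in $E$, because a solution may stay near one for arbitrarily long. As in [6], the results concern the averaged dynamics.

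The proofs follow the $d$-dimensional space of nilpotent matrices attached to the flag of $Q(t)$. This space is standard in Lie theory. We also borrow the solution formula [6, 14], Kendall's rank correlation and its monotonicity under concordance [9], the dyadic decomposition from the Rademacher–Menshov inequality [1], and the description of connecting orbits in [2, 13]. To our knowledge, the three Lyapunov estimates of Section 3 are new.

Section 2 reformulates the flow, Section 3 gives the Lyapunov estimates, and Section 4 proves the theorems. The lemmas are proved in Section 5.

## 2. Preliminaries

### 2.1. Notations and assumptions

Let $n\ge2$ and $1\le p\le n$. The matrix $A$ is any real symmetric matrix. After a rotation,

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \delta_l:=\lambda_l-\lambda_{l+1}\ge0 .$$

We write $q_{aj}$ for the entries of $Q$ and $e_a$ for the coordinate vectors. If the spectrum is simple, $E$ consists of the frames whose columns have the form $\pm e_a$.

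The space $\mathbb R^{n\times n}$ carries the Frobenius inner product, and $X\otimes X$ is the operator $Y\mapsto\langle X,Y\rangle X$. Let $P_+,P_0,P_-$ be the projections onto strictly upper triangular, diagonal and strictly lower triangular matrices. Let $\Pi_l=\sum_{a\le l}e_ae_a^T$, and let $O_l$ be the projection that keeps the two off-diagonal blocks of the partition $\{1,\dots,l\},\{l+1,\dots,n\}$.

The operator $DY=AY-YA$ multiplies the entry $Y_{ab}$ by $\lambda_a-\lambda_b$. It is self-adjoint, and

$$A=\lambda_nI+\sum_l\delta_l\Pi_l,\qquad |D|=\sum_l\delta_lO_l .\tag{2.1}$$

Integrals without limits are taken over all $t\in\mathbb R$.

### 2.2. Reformulation of (1.2)

For $0\le k\le p$, let $V_k$ be the orthogonal projection onto $\mathcal V_k=\operatorname{span}(q_1,\dots,q_k)$, and put $V_{p+1}=I$. Complete the columns of $Q$ to an orthonormal basis $q_1,\dots,q_n$, and define

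$$\mathcal W=\operatorname{span}\{q_iq_j^T:\ i\le p,\ i<j\le n\}=\{Y:\ Y\mathbb R^n\subset\mathcal V_p,\ \ Y\mathcal V_k\subset\mathcal V_{k-1}\ (1\le k\le p)\}.$$

This space has dimension $d$ and consists of nilpotent matrices. Let $P=P(t)$ be the orthogonal projection onto $\mathcal W(t)$.

**Lemma 2.1.** For all real $t$,

$$Q(t)=\mathrm{GS}(e^{tA}Q_0),\qquad \mathcal W(t)=e^{tD}\mathcal W(0),\qquad \dot V_k=AV_k+V_kA-2V_kAV_k .$$

We shall use the quantities

$$v=\|PA\|,\qquad \xi_l=P\Pi_l,\qquad g=\sum_{j\le p}\sum_{a<c}(\lambda_a-\lambda_c)\,q_{aj}^2q_{cj}^2 .$$

**Lemma 2.2.** We have $v\le\|\dot Q\|\le\sqrt2\,v$ and $\sum_l\delta_l\|\xi_l\|^2\le g$. If distinct eigenvalues differ by at least $\delta>0$, then $g\le2v^2/\delta$.

**Lemma 2.3.** We have $\sum_a|(\xi_l)_{aa}|=2\|\xi_l\|^2$. Moreover, every $Y\in\mathcal W$ satisfies

$$|\langle\Pi_l,Y\rangle|\le\sqrt2\,\|\xi_l\|\,\|O_lY\|+2\sqrt2\,\|\xi_l\|^2\,\|Y\| .\tag{2.2}$$

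## 3. Lyapunov functions

Each function used in this section has a range independent of $A$ and $Q_0$. This is the source of the uniformity.

### 3.1. Eigenvalues of the sign operator

Put $J=P_+-P_-$. Let $\mu_1(t)\le\dots\le\mu_d(t)$ be the eigenvalues of $PJP$ on $\mathcal W(t)$. They lie in $[-1,1]$.

**Lemma 3.1.**

(i) Every nilpotent $Y$ with $\|Y\|=1$ satisfies $2\|P_0Y\|^2\le1-\langle Y,JY\rangle^2$.

(ii) If all $\delta_l\ge\delta>0$, there are $t_r\in[-\infty,\infty]$ such that $|\mu_r(t)|\ge\tanh(\delta|t-t_r|)$ for all $t$ and $r$.

### 3.2. Kendall's tau

The trace $\tau=\sum_r\mu_r$ is an unnormalized Kendall rank correlation between the row and column indices of $Q$. It increases at a definite rate even when there is no gap.

**Lemma 3.2.** For every symmetric $A$ we have $\dot\tau\ge g$. Hence $\int g\,dt\le2d$.

### 3.3. Volume ratios

The function $g$ is quadratic near an equilibrium, so it gives little control over small motions. The next estimate detects them. For a positive semidefinite operator $S$ on $\mathbb R^{n\times n}$, let $R(S)$ be the inverse of $P(I+S)P$ on $\mathcal W(t)$, extended by zero on $\mathcal W(t)^\perp$. Note that $S\preceq S'$ implies $0\preceq R(S')\preceq R(S)\preceq I$.

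**Lemma 3.3.** Let $S=P_0SP_0\succeq0$ be independent of time, and let $u\ge1$. Then

$$\int\operatorname{tr}\Big(|D|\big(R(S/u)-R(S)\big)\Big)\,dt\le d\log u .$$

## 4. Convergence analysis

### 4.1. Convergence to equilibria

With $s_a=\sum_{j\le p}q_{aj}^2$, define

$$\Delta(Q)=\sum_{j\le p}\Big(1-\sum_aq_{aj}^4\Big)+\sum_as_a(1-s_a).$$

**Theorem 4.1 (uniform exponential convergence).** Suppose that all $\delta_l\ge\delta>0$. For every $Q_0\in\mathrm{St}(n,p)$ there are $t_1,\dots,t_d\in[-\infty,\infty]$ such that

$$\tfrac14\operatorname{dist}(Q(t),E)^2\le\Delta(Q(t))\le\sum_{r=1}^d\operatorname{sech}^2\big(\delta(t-t_r)\big),\qquad t\in\mathbb R.\tag{4.1}$$

Terms with infinite $t_r$ are zero. Consequently $\int\Delta\,dt\le2d/\delta$, and for $0<\varepsilon\le\frac12$,

$$\operatorname{meas}\{t:\operatorname{dist}(Q(t),E)>\varepsilon\}\le\frac{2d}\delta\Big(\log\frac1\varepsilon+2\Big).\tag{4.2}$$

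*Proof.* We compute $\operatorname{tr}(P_0P)$ in two orthonormal bases of $\mathcal W$. The basis $q_iq_j^T$ gives

$$2\operatorname{tr}(P_0P)=\sum_a\Big(2\sum_{i<j\le p}q_{ai}^2q_{aj}^2+2s_a(1-s_a)\Big)=\Delta(Q).$$

An eigenbasis $Y_r$ of $PJP$, together with Lemma 3.1, gives

$$2\operatorname{tr}(P_0P)=2\sum_r\|P_0Y_r\|^2\le\sum_r(1-\mu_r^2)\le\sum_r\operatorname{sech}^2\big(\delta(t-t_r)\big).$$

This is the second inequality in (4.1).

For the first, let $b_j=\max_aq_{aj}^2$, so that $\sum_j(1-b_j)\le\Delta$. If $b_j>\frac12$, replace $q_j$ by the nearest vector $\pm e_a$. The squared error is at most $2(1-b_j)$. Different such columns use different rows, because $s_a\le1$. Replace each remaining column by an unused $\pm e_a$, choosing the sign so that the inner product is nonnegative. The squared error is then at most $2\le4(1-b_j)$. Hence $\operatorname{dist}(Q,E)^2\le4\Delta$.

Each finite $t_r$ contributes $2/\delta$ to the integral of the right side of (4.1). Finally, since $\operatorname{sech}^2x\le4e^{-2|x|}$, the indicator of the set in (4.2) is at most

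$$\sum_r\min\big\{1,\ 16\varepsilon^{-2}e^{-2\delta|t-t_r|}\big\}.\tag{4.3}$$

Each nonzero term has integral $\frac2\delta\big(\log\frac4\varepsilon+\frac12\big)$, which proves (4.2). ∎

If $Q_0\notin E$, let $t_*$ be the largest finite $t_r$. The points of $E$ are at least $\sqrt2$ apart. So there is a single $Q_\infty\in E$ with

$$\|Q(t)-Q_\infty\|\le4\sqrt d\,e^{-\delta(t-t_*)}$$

as soon as the right side is below $\frac12$. This holds whether or not $Q_\infty$ is stable.

### 4.2. Convergence rate for arbitrary spectra

**Theorem 4.2 (optimal residual bound).** Suppose that distinct eigenvalues of $A$ differ by at least $\delta>0$, with arbitrary multiplicities. For all $Q_0\in\mathrm{St}(n,p)$ and $\varepsilon>0$,

$$\operatorname{meas}\{t:\|\dot Q(t)\|>\varepsilon\}\le C\,\frac d\delta\log\Big(1+\frac\delta\varepsilon\Big)\le\frac{Cd}\varepsilon .$$

*Proof.* When $v>0$, put $y=PA/v$ and $h=\langle y,|D|y\rangle$. Then $\langle A,y\rangle=v$ and $\operatorname{tr}y=0$. By (2.1), (2.2), the Cauchy–Schwarz inequality and Lemma 2.2,

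$$v=\sum_l\delta_l\langle\Pi_l,y\rangle\le\sqrt{2gh}+2\sqrt2\,g.\tag{4.4}$$

Fix $a>0$ and apply Lemma 3.3 with $S=a^{-2}A\otimes A$ and $u=4$. With $x=v^2/a^2$,

$$R(S/4)-R(S)=\Big(\frac1{1+x/4}-\frac1{1+x}\Big)\,y\otimes y .$$

The coefficient is at least $\frac3{10}$ for $1\le x\le4$. Therefore

$$\int_{\{a<v\le2a\}}h\,dt\le\tfrac{10}3\,d\log4\le5d.\tag{4.5}$$

By Lemma 2.2, it suffices to measure the set $\{v>a_0\}$, where $a_0=\varepsilon/\sqrt2$. We split it into two parts.

Where $g>v/8$, the inequality $g\le2v^2/\delta$ forces $v>\delta/16$. Thus $g>\frac18\max\{a_0,\delta/16\}$ on this part, and Lemma 3.2 bounds its measure.

Where $g\le v/8$, inequality (4.4) gives

$$h\ge\frac{v^2}{5g}\ge\max\{v,\ \delta/10\}.$$

On this part we use (4.5) with $a=2^ka_0$ for each $k\ge0$. Altogether,

$$\operatorname{meas}\{v>a_0\}\le\frac{16d}{\max\{a_0,\delta/16\}}+\sum_{k\ge0}\frac{5d}{\max\{2^ka_0,\delta/10\}} .$$

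If $\delta\le\varepsilon$, the right side is at most $Cd/\varepsilon$. If $\delta>\varepsilon$, it is at most $(Cd/\delta)(1+\log(\delta/\varepsilon))$. In each case this is within a constant factor of $(d/\delta)\log(1+\delta/\varepsilon)$. ∎

### 4.3. The length of trajectories

**Theorem 4.3 (uniformly finite length).** For every symmetric $A$ and every $Q_0\in\mathrm{St}(n,p)$,

$$\int_{-\infty}^\infty\|\dot Q\|\,dt\le Cd\sqrt{\log\log3n}.$$

*Proof.* By (2.1) and Lemma 2.2, $\|\dot Q\|\le\sqrt2\sum_l\delta_l\|\xi_l\|$. Lemma 3.2 will control the times at which $\|\xi_l\|$ is large. For the other times we construct one operator that detects all the $\xi_l$ at once.

Let $L=1+\lceil\log_2n\rceil$. For each $0\le k<L$, partition $\{1,\dots,n\}$ into consecutive blocks of length $2^k$, the last possibly shorter. Define $\Sigma\succeq0$ by

$$\langle Y,\Sigma Y\rangle=L\sum_{k}\ \sum_{\text{blocks }B\text{ of level }k}\Big(\sum_{a\in B}Y_{aa}\Big)^2 .$$

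Each set $\{1,\dots,l\}$ is a disjoint union of at most $L$ blocks, and each level is a partition. Hence

$$\langle\Pi_l,Y\rangle^2\le\langle Y,\Sigma Y\rangle\le L^2\Big(\sum_a|Y_{aa}|\Big)^2.\tag{4.6}$$

Fix $0<\varepsilon\le\frac1{10}$ and set

$$S=32\varepsilon^{-2}\Sigma,\qquad u=64L^2\varepsilon^{-2},\qquad M=R(S/u)-R(S).$$

Then $0\preceq M\preceq I$. We claim that

$$\varepsilon\le\|\xi_l\|\le\tfrac1{10}\quad\Longrightarrow\quad\operatorname{tr}(O_lM)\ge\tfrac1{16}.\tag{4.7}$$

Let $y=\xi_l/\|\xi_l\|$. Lemma 2.3 gives $\sum_a|y_{aa}|\le\frac15$, so $\langle y,Sy\rangle/u\le\frac1{50}$ by (4.6). By Cauchy–Schwarz,

$$\langle y,R(S/u)y\rangle\ge\langle y,(I+S/u)y\rangle^{-1}\ge1-\tfrac1{50}.$$

The first inequality in (4.6) gives $S\succeq32\varepsilon^{-2}\,\Pi_l\otimes\Pi_l$, and so

$$\langle y,R(S)y\rangle\le\big(1+32\varepsilon^{-2}\|\xi_l\|^2\big)^{-1}\le\tfrac1{33}.$$

Thus $\langle y,My\rangle\ge\frac{15}{16}$. Since $(I-M^{1/2})^2\preceq I-M$, it follows that $\|y-M^{1/2}y\|\le\frac14$. Taking $Y=y$ in (2.2) gives $\|O_ly\|\ge2^{-1/2}-2\|\xi_l\|\ge\frac12$. Therefore

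$$\operatorname{tr}(O_lM)=\|O_lM^{1/2}\|_{\rm HS}^2\ge\|O_lM^{1/2}y\|^2\ge\tfrac1{16},$$

which proves (4.7).

All the traces $\operatorname{tr}(O_lM)$ are nonnegative. So (2.1), (4.7) and Lemma 3.3 yield

$$\sum_l\delta_l\operatorname{meas}\{t:\varepsilon\le\|\xi_l\|\le\tfrac1{10}\}\le16d\log u=32d\log\frac{8L}\varepsilon .$$

For $0<\theta\le\frac1{10}$ and $x\ge0$ we have

$$x\le\frac{x^2}\theta+\int_0^\theta\mathbf 1\{\varepsilon\le x\le\tfrac1{10}\}\,d\varepsilon .$$

Apply this to $x=\|\xi_l\|$, and use Lemmas 2.2 and 3.2 for the first term:

$$\sum_l\delta_l\int\|\xi_l\|\,dt\le\frac{2d}\theta+32d\theta\Big(1+\log\frac{8L}\theta\Big).$$

The choice $\theta=1/(10\sqrt{\log8L})$ completes the proof. ∎

### 4.4. Sharpness

**Theorem 4.4 (lower bounds).** Suppose that all $\delta_l=\gamma>0$. Taking suprema over $Q_0\in\mathrm{St}(n,p)$, we have:

1. $\sup\int_0^\infty\Delta\,dt=2d/\gamma$.
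2. $\sup\operatorname{meas}\{t\ge0:\operatorname{dist}(Q,E)>\varepsilon\}\ge\frac{2d}\gamma\big(\log\frac1\varepsilon-1\big)$ for $0<\varepsilon\le\frac12$.
3. If $\gamma=\max\{\delta,4\varepsilon\}$, then $\sup\operatorname{meas}\{t\ge0:\|\dot Q\|>\varepsilon\}\ge\frac d{2\delta}\log\big(1+\frac\delta\varepsilon\big)$.
4. $\sup\int_0^\infty\|\dot Q\|\,dt\ge\pi d/2$.

By part 1, neither the number of pulses in (4.1) nor their rate can be improved.

*Proof.* The quantities involved do not depend on the signs of the columns. We may therefore work with flags $(\mathcal V_1,\dots,\mathcal V_p)$, on which the flow acts by $e^{tA}$.

Encode a coordinate flag by labelling row $a$ with $j$ if $q_j=\pm e_a$, and with $p+1$ if the row is unused. The decreasing word has exactly $\binom p2+p(n-p)=d$ inversions. Sort it by $d$ exchanges of adjacent rows $l_r,l_r+1$, each removing one inversion. This gives coordinate flags $F_0,\dots,F_d$.

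Let $X_r(c)=I+c\,e_{l_r}e_{l_r+1}^T$ and $G_r(s)=X_r(e^{\gamma s})F_{r-1}$. Along $G_r$, the column with the smaller of the two exchanged labels is

$$\pm(\sin\theta\,e_{l_r}+\cos\theta\,e_{l_r+1}),\qquad\tan\theta=e^{\gamma s}.$$

The column with the larger label, if that label is at most $p$, is the orthogonal unit vector in the same plane. All other columns are fixed. Hence $G_r(s)\to F_r$ as $s\to\infty$, and along $G_r$,

$$\Delta=\operatorname{sech}^2\gamma s,\qquad\operatorname{dist}(Q,E)\ge(1+e^{2\gamma|s|})^{-1/2},\qquad\|\dot Q\|\ge\tfrac\gamma2\operatorname{sech}\gamma s.\tag{4.8}$$

We have $e^{tA}X_r(c)e^{-tA}=X_r(ce^{\gamma t})$ and $e^{tA}F_0=F_0$. So for any $T_1<\dots<T_d$,

$$F(t)=X_d(e^{\gamma(t-T_d)})\cdots X_1(e^{\gamma(t-T_1)})F_0$$

is a trajectory. Fix $r$ and $s$, and consider $F(T_r+s)$. Send $T_2-T_1$ to infinity, then $T_3-T_2$, and so on, holding the later differences fixed at each stage. For $i<r$, the $i$-th limit replaces $X_i(\cdot)F_{i-1}$ by $F_i$ and does not affect the other remaining factors. If $r<d$, the $r$-th limit replaces all factors of index above $r$ by $I$. The iterated limit is therefore $G_r(s)$.

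Let $\varphi\ge0$ be a lower semicontinuous function on flags. Take $T_1=N$ and apply Fatou's lemma successively on the windows $[T_r-N,T_r+N]$, which are disjoint once the differences exceed $2N$. Letting $N\to\infty$ gives

$$\sup_{Q_0}\int_0^\infty\varphi(Q(t))\,dt\ge\sum_{r=1}^d\int_{\mathbb R}\varphi(G_r(s))\,ds .$$

By (4.8), for the four quantities in the statement, each summand is at least

$$\frac2\gamma,\qquad\frac1\gamma\log(\varepsilon^{-2}-1),\qquad\frac2\gamma\operatorname{arcosh}\frac\gamma{2\varepsilon},\qquad\frac\pi2,$$

respectively. Together with Theorem 4.1, this proves parts 1, 2 and 4.

For part 3, put $x=\delta/\varepsilon$. If $x\le4$, the third expression is at least $\frac1{2\varepsilon}\ge\frac1{2\delta}\log(1+x)$. If $x>4$, it is at least $\frac2\delta\log(x-1)\ge\frac1\delta\log(1+x)$. ∎

### 4.5. Stable manifolds and column rates

For completeness we identify the limit and the rate of each column, for any spectrum. This is close to [8, 17], and we do not claim it as new.

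The *leading part* of a nonzero vector is its nonzero spectral component with the largest eigenvalue. Recursively, let $u_j$ be the positive multiple of $q_j(0)+\sum_{i<j}c_iu_i$ that is orthogonal to $w_1,\dots,w_{j-1}$ and whose leading part $w_j$ is a unit vector. The $c_i$ are determined by a unitriangular system. Write $Aw_j=\kappa_jw_j$.

**Proposition 4.5.** Let $\rho_j$ be the least of the following numbers:

- $\kappa_j-\lambda$, where $\lambda<\kappa_j$ is an eigenvalue occurring in $u_j$;
- $\kappa_i-\kappa_j$, where $i<j$ and $u_i\cdot w_j\ne0$.

Then $\rho_j>0$ and $\|q_j(t)-w_j\|\asymp e^{-\rho_jt}$ as $t\to\infty$, with constants depending on $Q_0$ and $A$. If there are no such numbers, then $q_j\equiv w_j$.

*Proof.* For $i<j$, every spectral component of $u_j$ is orthogonal to the eigenvector $w_i$. Hence the $w_j$ are orthonormal, and $u_i\cdot w_j\neq0$ forces $\kappa_i>\kappa_j$. Also

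$$u_j(t):=e^{t(A-\kappa_j)}u_j=w_j+r_j(t),\qquad r_j(t)\to0,\qquad r_j(t)\perp w_1,\dots,w_j .$$

By Lemma 2.1, $V_{j-1}$ projects onto the span of the $u_i(t)$ with $i<j$, and $q_j$ is the normalization of

$$w_j+(I-V_{j-1})r_j-V_{j-1}w_j .$$

Since $u_i(t)\to w_i$, we have $V_{j-1}r_j=o(\|r_j\|)$ and

$$\|V_{j-1}w_j\|\asymp\max_{i<j}|u_i(t)\cdot w_j|=\max_{i<j}e^{-(\kappa_i-\kappa_j)t}|u_i\cdot w_j|.$$

The two correction terms are orthogonal to each other, and their inner products with $w_j$ are negligible compared with their norms. Therefore $\|q_j-w_j\|\asymp\|r_j\|+\|V_{j-1}w_j\|$. If both terms vanish identically, then $q_j\equiv w_j$. ∎

In the setting of [6, Theorem 5.3] we have $\kappa_j=\lambda_j$. Then $\rho_j$ is at least the smaller of the gaps adjacent to $\lambda_j$, and so $\rho_j\ge\nu_j$.

### 4.6. Discrete time and non-orthonormal data

Let $I+\eta A$ be positive definite. The averaged iteration $W(k)=\mathrm{GS}((I+\eta A)W(k-1))$ is the flow of $\log(I+\eta A)$ at integer times. Theorem 4.3 therefore gives

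$$\sum_k\|W(k)-W(k-1)\|\le Cd\sqrt{\log\log3n}.$$

If the gaps of $\log(I+\eta A)$ are at least $\delta$, summing (4.3) over the integers shows that at most $d+\frac{2d}\delta(\log\frac1\varepsilon+2)$ iterates lie farther than $\varepsilon$ from $E$. The same statements apply to the accumulated orthogonal factors of the unshifted QR algorithm for a positive definite matrix.

Next, suppose only that $Q_0^TQ_0\preceq I_p$. Append the rows of $(I_p-Q_0^TQ_0)^{1/2}$ to $Q_0$, and replace $A$ by $A\oplus0_p$. The new datum lies in $\mathrm{St}(n+p,p)$, and the first $n$ rows of its solution solve the original system. So Theorems 4.2 and 4.3 hold for all such data, with $n+p$ in place of $n$ and with $0$ adjoined to the spectrum.

## 5. Appendix: proofs of the lemmas

### 5.1. Section 2

*Proof of Lemma 2.1.* Write $e^{tA}Q_0=QU$, with $Q$ orthonormal and $U$ upper triangular with positive diagonal. Then $\dot Q=AQ-QT$, where $T=\dot UU^{-1}$ is upper triangular. Differentiating $Q^TQ=I$ gives $T+T^T=2Q^TAQ$. This determines $T$ and yields (1.2).

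It follows that $\mathcal V_k(t)=e^{tA}\mathcal V_k(0)$. The second description of $\mathcal W$ then gives $\mathcal W(t)=e^{tA}\mathcal W(0)e^{-tA}=e^{tD}\mathcal W(0)$.

For $1\le k\le p$, the last formula follows by differentiating $V_k=Z(Z^TZ)^{-1}Z^T$, where $Z$ consists of the first $k$ columns of $e^{tA}Q_0$. It is trivial for $k=0$ and $k=p+1$. ∎

*Proof of Lemma 2.2.* For any $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$, define

$$\sigma(B):=\sum_{j\le p}\|Bq_j-(q_j\cdot Bq_j)q_j\|^2=\sum_{j\le p}\sum_{i\ne j}(q_i\cdot Bq_j)^2=\sum_{j\le p}\sum_{a<c}(\beta_a-\beta_c)^2q_{aj}^2q_{cj}^2 .$$

Since $\|PB\|^2=\sum_{i\le p,\,i<j\le n}(q_i\cdot Bq_j)^2$, we have $\|PB\|^2\le\sigma(B)\le2\|PB\|^2$. The three assertions now follow from $\sigma(A)=\|\dot Q\|^2$, from $\sum_l\delta_l\sigma(\Pi_l)=g$, and from $\delta g\le\sigma(A)$. ∎

*Proof of Lemma 2.3.* Drop the index $l$, and put

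$$\Pi'=\sum_{j=1}^{p+1}(V_j-V_{j-1})\,\Pi\,(V_j-V_{j-1}),\qquad H=\Pi-\Pi'.$$

Then $0\preceq\Pi'\preceq I$ and $H=\xi+\xi^T$. The matrices $\Pi'$ and $\xi^T$ are orthogonal to $\mathcal W$. Hence $\operatorname{tr}H=0$ and $\langle\Pi,H\rangle=\|H\|^2=2\|\xi\|^2$.

The two diagonal blocks of $H$ are

$$\Pi(I-\Pi')\Pi\succeq0\qquad\text{and}\qquad-(I-\Pi)\Pi'(I-\Pi)\preceq0,$$

with traces $2\|\xi\|^2$ and $-2\|\xi\|^2$. Thus $\sum_a|H_{aa}|=4\|\xi\|^2$, which is the first assertion because $H_{aa}=2\xi_{aa}$.

The Frobenius norm of a semidefinite matrix is at most the absolute value of its trace, so $\|H-OH\|\le2\sqrt2\,\|\xi\|^2$. For $Y\in\mathcal W$,

$$\langle\Pi,Y\rangle=\langle H,Y\rangle=\langle H,OY\rangle+\langle H-OH,Y\rangle ,$$

and (2.2) follows. ∎

### 5.2. Section 3

*Proof of Lemma 3.1.* (i) Put $y_\pm=\|P_\pm Y\|^2$, $y_0=\|P_0Y\|^2$ and $\phi=y_+-y_-$. Nilpotency gives

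$$0=\operatorname{tr}Y^2=y_0+2\langle P_+Y,(P_-Y)^T\rangle .$$

Hence $y_0^2\le4y_+y_-=(1-y_0)^2-\phi^2$, that is, $2y_0\le1-\phi^2$.

(ii) For $Y\ne0$ let $\phi(Y)=\langle Y,JY\rangle/\|Y\|^2$. For a nilpotent $Y$ of norm one, part (i) gives

$$\begin{aligned}\frac d{ds}\phi(e^{sD}Y)\Big|_{s=0}&=2\langle(J-\phi)Y,DY\rangle\\&\ge2\delta\big((1-\phi)y_++(1+\phi)y_-\big)\\&=2\delta(1-y_0-\phi^2)\ \ge\ \delta(1-\phi^2).\end{aligned}$$

Let $\Theta_s$ be the flow of $\dot x=\delta(1-x^2)$ on $[-1,1]$. Since $e^{sD}$ preserves nilpotency, $\phi(e^{sD}Y)\ge\Theta_s(\phi(Y))$ for $s\ge0$.

By the Courant–Fischer theorem [5], $\mu_r(t)$ is the minimum, over $r$-dimensional subspaces of $\mathcal W(t)$, of the maximum of $\phi$. The map $e^{sD}$ is an isomorphism from $\mathcal W(t)$ onto $\mathcal W(t+s)$, and $\Theta_s$ is increasing. Therefore

$$\mu_r(t+s)\ge\Theta_s(\mu_r(t)),\qquad s\ge0 .$$

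If $|\mu_r|\equiv1$, take $t_r$ infinite. Otherwise, this inequality shows that $\mu_r$ is negative in the far past and positive in the far future. By continuity it vanishes at some $t_r$. Since $\Theta_s(0)=\tanh\delta s$, the same inequality gives $\mu_r(t_r+s)\ge\tanh\delta s$ and $\mu_r(t_r-s)\le-\tanh\delta s$. ∎

*Proof of Lemma 3.2.* For $1\le j\le p+1$ put $m_{aj}=(V_j-V_{j-1})_{aa}\ge0$. The row and column sums of this array are constant in time. Computing $\tau=\operatorname{tr}(JP)$ in the basis $q_iq_j^T$ gives

$$\tau=\frac12\sum_{a,b,i,j}\operatorname{sgn}(b-a)\operatorname{sgn}(j-i)\,m_{ai}m_{bj}.$$

Let $r(l,k)=\sum_{a\le l}(V_k)_{aa}$. By Lemma 2.1 and $V_k^2=V_k$,

$$\dot r(l,k)=2\sum_{a\le l<c}(\lambda_a-\lambda_c)(V_k)_{ac}^2\ge0 .$$

Now use $\operatorname{sgn}(b-a)=\mathbf 1_{a\le b}+\mathbf 1_{a\le b-1}-1$, the same identity for $\operatorname{sgn}(j-i)$, and the fact that $\dot m$ has zero row and column sums. We obtain

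$$\dot\tau=\sum_{b,j}m_{bj}\big[\dot r(b,j)+\dot r(b,j-1)+\dot r(b-1,j)+\dot r(b-1,j-1)\big].$$

Discard the nonnegative terms with $j=p+1$. For $j\le p$ we have $(V_j)_{ac}-(V_{j-1})_{ac}=q_{aj}q_{cj}$, so

$$2(V_j)_{ac}^2+2(V_{j-1})_{ac}^2\ge m_{aj}m_{cj}.$$

Fix $j\le p$, and write $m_a=m_{aj}$ and $x_l=\sum_{a\le l}m_a$. The contribution of column $j$ to $\dot\tau$ is then at least

$$\sum_l\delta_l\sum_{a\le l<c}m_am_c\big[(x_{c-1}+x_c)-(x_{a-1}+x_a)\big].$$

Since $m_a(x_{a-1}+x_a)=x_a^2-x_{a-1}^2$, the inner sum equals

$$x_l(1-x_l^2)-(1-x_l)x_l^2=x_l(1-x_l)=\sum_{a\le l<c}m_am_c .$$

Summing over $l$ and $j$ gives $\dot\tau\ge g$. The integral bound follows from $|\tau|\le d$. ∎

*Proof of Lemma 3.3.* Let $B(0):\mathbb R^d\to\mathcal W(0)$ be an isomorphism, and put $B(t)=e^{tD}B(0)$. For a positive definite operator $\Gamma$ commuting with $D$, define

$$f_\Gamma=\log\det(B^*\Gamma B),\qquad R_\Gamma=B(B^*\Gamma B)^{-1}B^*.$$

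Then $R_{I+S}=R(S)$ and $\dot f_\Gamma=2\operatorname{tr}(R_\Gamma\Gamma D)$. Moreover, $f_\Gamma$ is increasing in $\Gamma$, and $R_\Gamma$ is decreasing in $\Gamma$.

Since $SD=DS=0$, we may take

$$\Gamma_0=I+S/u,\qquad\Gamma_\pm=I+S+(u-1)P_\pm .$$

These satisfy $\Gamma_0\preceq I+S\preceq\Gamma_\pm\preceq u\Gamma_0$. In the obvious notation, it follows that

$$uR_\pm\succeq R_0=R(S/u),\qquad R_\pm\preceq R(S),\qquad|f_+-f_-|\le d\log u .$$

Write $D=D_+-D_-$, where $D_\pm=|D|P_\pm\succeq0$. Then $\Gamma_+D=uD_+-D_-$ and $\Gamma_-D=D_+-uD_-$. Hence

$$\begin{aligned}\tfrac12(\dot f_+-\dot f_-)&=\operatorname{tr}\big((uR_+-R_-)D_+\big)+\operatorname{tr}\big((uR_--R_+)D_-\big)\\&\ge\operatorname{tr}\big((R(S/u)-R(S))\,|D|\big).\end{aligned}$$

The right side is nonnegative, and $f_+-f_-$ stays in an interval of length $2d\log u$. Integrating over $\mathbb R$ proves the lemma. ∎
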